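# Sharp Hypothesis Stability of Large-Margin ECOC Kernel Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing a kernel or a coding matrix for an ECOC kernel machine calls for an estimate of its generalization error. Let $m$ be the sample size and $W$ the squared radius-margin ratio. Margin bounds and uniform stability say nothing once $W\ge m$. We prove that the worst-case mean-square hypothesis stability of maximum-margin machines, averaged over the sample sizes from $m$ to $2m$, is $W/m^2$ up to logarithmic factors. The upper bound holds for every separable distribution and every bounded kernel, and it improves the classical bound by a factor of nearly $m$. It extends to squared-hinge machines on arbitrary distributions, and to binary and ternary codes. Consequently, leave-one-out estimates the margin error of the trained classifier throughout the range $W\ll m^2$. For squared-hinge machines of fixed cost its accuracy is $m^{-1/2}$ up to logarithms at every sample size. The proof rests on the fact that the support vectors are a fair sample of all the points that violate the margin.

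**Keywords:** Error correcting output codes (ECOC) · Kernel machines · Hypothesis stability · Cross-validation · Support vectors

## 1 Introduction

Error correcting output codes (ECOC) build a multiclass classifier from binary ones [1, 2]. When these are kernel machines, the user must choose the kernels, the costs and the coding matrix from the training data. This requires knowing how well each trained candidate will generalize.

Passerini et al. [3] bounded the leave-one-out error of such machines. Xue, Wang and Fu [4] bounded their pointwise hypothesis stability, which is the effect of deleting a training point on the prediction at that same point. Their bound is the average of the dual coefficients, or a multiple of the fraction of support vectors. They used it for model selection, and they left open the treatment of ternary codes and the joint use of error and stability in code design. When a constant fraction of the points are support vectors, however, this quantity need not tend to zero, and the training error may be far from the test error.

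Other distribution-free results stop at a similar place. Vapnik and Chapelle [5] and Hanneke and Kontorovich [6] bound the error of the maximum-margin machine by about $W/m$. Campi and Garatti [7] estimate the probability of a margin violation by counting support vectors, but this probability is only an upper bound on the error. Rogers and Wagner [8] and Devroye and Wagner [9] showed that leave-one-out is accurate under *hypothesis stability*, which is the effect of a deletion at a fresh point; see also Gastpar et al. [10]. For kernel machines this property is usually deduced from the uniform stability of Bousquet and Elisseeff [11]. That argument and its refinements [12, 13] need the cost of the machine to tend to zero. Rahnama Rad et al. [14] treat a fixed cost, but assume a twice differentiable loss and a feature covariance of operator norm $O(1/m)$. Soloff et al. [15] need no assumption on the data, but replace the learner by a bagged one.

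We show that large-margin machines need no such assumption. Suppose that deleting some points lowers the optimal objective by $G$. Strong convexity bounds the squared change of any prediction by $O(G)$. Our main result, Theorem 1, is that the mean squared change of the hinge loss at a fresh point is only $O(G/m)$, up to logarithms. This gives the stability $W/m^2$ (Theorem 2), which is attained (Theorem 3). It also shows that the quantity of [4], divided by about $\sqrt m$, bounds the change at a fresh point.

Section 2 describes the machines. Section 3 proves the stability bounds. Section 4 applies them to model selection and code design, and Sect. 5 concludes.

## 2 ECOC Kernel Machines

### 2.1 ECOC

Let $M=(m_{ys})\in\{-1,0,1\}^{k\times l}$ be a coding matrix. Column $s$ gives class $y$ the label $m_{ys}$, and ignores that class if $m_{ys}=0$. Let $f_s$ be the machine trained on column $s$, and let $\bar f_s$ be its output clipped to $[-1,1]$. For $y\ne q$ put $D_{yq}=\{s:m_{ys}m_{qs}=-1\}$, and assume that $\rho=\min_{y\neq q}|D_{yq}|\ge1$. The multiclass margin is

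$$g(x,y)=\min_{q\ne y}\frac1{|D_{yq}|}\sum_{s\in D_{yq}}m_{ys}\bar f_s(x).\tag{1}$$

At most one class has a positive margin. That class is predicted, and the absence of such a class counts as an error. For binary codes this is linear loss-based decoding of the clipped outputs. For one-versus-one it selects the class that wins all its matches. The code enters our bounds through the ratio $l/\rho$, which equals 2 for a Hadamard code.

### 2.2 Kernel Machines

The sample $S=S_m$ consists of independent points $z_i=(x_i,y_i)$, $i\le m$, with distribution $P$. Each column has its own measurable kernel, with a separable reproducing kernel Hilbert space $\mathcal H$ and with $K(x,x)\le\kappa$. We drop the index $s$ when only one column is involved, and write $u_i(h)=m_{y_is}h(x_i)$. The machine $f$ attains

$$F(S)=\min_{h\in\mathcal H}\ \tfrac12\|h\|^2+\sum_i\ell(u_i(h)),\qquad \ell(u)=C_1(1-u)_++C(1-u)_+^2.\tag{2}$$

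Sums of losses always omit the ignored points. We allow $0\le C_1<\infty$ and $0<C\le\infty$, which includes three cases:

- If $C=\infty$, the loss stands for the constraint $u\ge1$ and $f$ is the maximum-margin machine. We then assume that finite samples are almost surely separable. For a Gaussian kernel this holds whenever $x$ has no atoms, however noisy the labels are.
- If $C_1=0$ and $C<\infty$, then $f$ is the squared-hinge machine.
- If $C_1>0$ and $C$ is small, then $f$ is the usual soft-margin machine with a small quadratic term.

The optimality conditions give $f=\sum_i\alpha_im_{y_is}K(x_i,\cdot)$ with $-\alpha_i\in\partial\ell(u_i(f))$, and we set $\alpha_i=0$ at ignored points. Define

$$\bar\kappa=\kappa+1/C,\qquad W=W(S)=2\bar\kappa F(S).$$

For $C=\infty$ this is the squared radius-margin ratio $\kappa\|f\|^2$. The hinge loss and the margin region of a function $h$ are

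$$r(h,z)=|m_{ys}|\,(1-m_{ys}h(x))_+,\qquad A(h)=\{z:m_{ys}\ne0,\ m_{ys}h(x)\le1\}.$$

The letter $c$ denotes positive absolute constants, which may change from line to line.

## 3 Hypothesis Stability of ECOC Kernel Machines

### 3.1 Hypothesis Stability

Let $T\subset\{1,\dots,m\}$ be a fixed set of $t\ge1$ indices. The superscript $\setminus T$ denotes training without these points, with the costs unchanged. Put

$$G=F(S)-F(S^{\setminus T})\ge0,\qquad \alpha_T=(\alpha_i)_{i\in T},\qquad r_T=(r(f^{\setminus T},z_i))_{i\in T}.$$

Norms of these vectors are Euclidean.

**Definition 1 (Mean-Square Hypothesis Stability).** Let $g_n$ be the margin (1) obtained by training on $S_n$, and let $z\sim P$ be independent of $S_n$. We put

$$\beta_n=\mathbb E\,|g_n(z)-g_{n-1}(z)|^2 .$$

### 3.2 Multiclass Loss Function

Fix a function $\psi:[-1,1]\to[0,1]$ with Lipschitz constant $1/\gamma$, where $\gamma\le1$. The margin error of the trained classifier is $R(S)=\mathbb E_z\psi(g(z))$. The misclassification probability lies between two such errors, given by ramps on $[-\gamma,0]$ and on $[0,\gamma]$.

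Formula (1) involves only columns with $m_{ys}\neq0$, and for these $m_{ys}\bar f_s(x)=1-\min\{r(f_s,z),2\}$. Jensen's inequality therefore gives, for $p=1,2$,

$$|g(z)-g^{\setminus T}(z)|^p\le\frac1\rho\sum_{s=1}^l\min\big\{|r(f_s,z)-r(f_s^{\setminus T},z)|,\,2\big\}^p.\tag{3}$$

So for ternary codes as well as binary ones, it suffices to study the hinge loss of one column.

### 3.3 Upper Bounds

We need four lemmas. The first collects standard consequences of convexity. Its last statement is essentially the leave-one-out inequality used in [3, 4].

**Lemma 1.** We have

$$\|f-f^{\setminus T}\|^2\le2G,\qquad \|r_T\|^2\le tW,\qquad \bar\kappa\sum_i\alpha_i\le W,\qquad G\le\|\alpha_T\|\,\|r_T\|.$$

If $T=\{i\}$, then $r_T\le\bar\kappa\alpha_i$, and hence $\bar\kappa G\le(\bar\kappa\alpha_i)^2$.

**Proof.** Let $\Phi$ be the objective (2) for $S^{\setminus T}$. It is 1-strongly convex, so for $i\in T$,

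$$G\ge\tfrac12\|f-f^{\setminus T}\|^2+C\,r(f,z_i)^2,$$

where the last term is zero if $C=\infty$. This gives the first claim. Next,

$$r(f^{\setminus T},z_i)\le r(f,z_i)+\sqrt\kappa\,\|f-f^{\setminus T}\|.\tag{4}$$

By Cauchy–Schwarz the right side is at most $\sqrt{2\bar\kappa G}\le\sqrt W$, which gives the second claim. The third follows from $\sum_i\alpha_i=\|f\|^2+\sum_i\alpha_ir(f,z_i)\le2F(S)$.

The function $f$ minimizes $\Phi-\sum_{i\in T}\alpha_iu_i$. Together with the subgradient inequality for $\ell$, this gives for all $h$ and all $\xi\in\mathbb R^T$

$$\Phi(h)+\sum_{i\in T}\ell(u_i(h)+\xi_i)\ge F(S)-\sum_{i\in T}\alpha_i\xi_i.\tag{5}$$

Taking $h=f^{\setminus T}$ and $\xi=r_T$ gives the fourth claim. Finally, let $T=\{i\}$. The minimizers of $\Phi$ and of $\Phi-\alpha_iu_i$ are at distance at most $\alpha_i\sqrt\kappa$, and $r(f,z_i)\le\alpha_i/(2C)$. Now use (4). ∎

The next lemma says in what sense the support vectors are a fair sample. A *support rule* assigns, measurably, a region $A(U)$ to each finite multiset $U$ of points. We require that $A(U)$ is unchanged when points outside $A(U)$ are added to $U$ or deleted from $U$. The lemma is a form of the likelihood-ratio identity for Poisson stopping sets; see Zuyev [16].

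**Lemma 2.** Let $A=A(U)$ be given by a support rule, where $U$ consists of $n$ independent points from $P$. For every measurable set $B$,

$$\mathbb E\exp\big((1-e^{-1})\,nP(A\cap B)-|U\cap A\cap B|\big)\le e\sqrt n .$$

**Proof.** Call a multiset $V$ closed if $V\subset A(V)$. Exactly one selection $V$ of points of $U$ is closed and leaves all the other points outside $A(V)$, namely $V=U\cap A(U)$. Suppose first that $U$ is a Poisson process with a finite intensity measure $\nu$. The multivariate Mecke formula [17, Theorem 4.4] gives, for $\Psi\ge0$,

$$\mathbb E\,\Psi(U\cap A(U))=\sum_{j\ge0}\frac1{j!}\int_{V\text{ closed}}\Psi(V)\,e^{-\nu(A(V))}\,d\nu^j(V).\tag{6}$$

Take $\nu=nP$ and let $\Psi$ be the exponential in the statement. Then $\Psi(V)e^{-\nu(A(V))}d\nu^j=e^{-\tilde\nu(A(V))}d\tilde\nu^j$, where $d\tilde\nu=e^{-\mathbf 1_B}d\nu$. So the sum equals 1, by (6) for the intensity $\tilde\nu$ and the constant function 1. It remains to condition the process on having exactly $n$ points, an event of probability at least $1/(e\sqrt n)$. ∎

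We make this estimate uniform over $\mathcal H$ by Gaussian smoothing, as in PAC-Bayesian margin bounds [18].

**Lemma 3.** In the setting of Lemma 2, let $n\ge2$. There is a function $Y=Y(U)\ge e$ with $\mathbb EY\le cn$ such that, for every $U$ and every $v\in\mathcal H$,

$$\int_Av^2\,dP\le\frac cn\Big[\sum_{z_j\in U\cap A}v(x_j)^2+\kappa\|v\|^2(\ln^2n+\ln Y)\Big],\tag{7}$$

$$\int_A|v|\,dP\le\frac cn\Big[\sum_{z_j\in U\cap A}|v(x_j)|+\sqrt\kappa\,\|v\|(\sqrt n+\ln Y)\Big].\tag{8}$$

**Proof.** By scaling, assume $\kappa=\|v\|=1$, so that $|v|\le1$. Let $\Gamma(x)=\sum_j\zeta_je_j(x)$, where $(e_j)$ is an orthonormal basis of $\mathcal H$ and the $\zeta_j$ are independent standard normal variables. For each $x$ the series converges almost surely, and its variance is $K(x,x)\le1$.

For $1\le i\le I=\lceil\log_2\sqrt n\rceil$, put $a_i=2^i/\sqrt n$ and $\sigma_i^2=a_i^2/(16i)$. Let $\Xi_i(\zeta)$ be the exponent in Lemma 2 for the set $B=\{|\sigma_i\Gamma|>a_i\}$. Define

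$$Y=e+\sum_{i=1}^I\mathbb E_\zeta e^{\Xi_i}.$$

Lemma 2 gives $\mathbb EY\le cn$.

Shift $\zeta$ by the coefficient sequence of $v/\sigma_i$. This replaces $\sigma_i\Gamma$ by $\sigma_i\Gamma+v$, and the shifted law has relative entropy $1/(2\sigma_i^2)=8in4^{-i}$. By the Donsker–Varadhan inequality, the mean of $\Xi_i$ under the shifted law is at most $8in4^{-i}+\ln Y$.

Under that law, a point with $|v(x)|>a_i$ belongs to $B$ with probability at least $1/2$. A point with $|v(x)|\le a_i/2$ belongs to $B$ with probability at most $e^{-a_i^2/(8\sigma_i^2)}\le4^{-i}$. Therefore

$$\frac n4P(A\cap\{|v|>a_i\})\le\big|\{z_j\in U\cap A:|v(x_j)|>a_i/2\}\big|+9in4^{-i}+\ln Y.\tag{9}$$

For $p=1,2$ we have the pointwise inequalities

$$|v|^p\le a_1^p+\sum_i(2a_i)^p\mathbf 1\{|v|>a_i\},\qquad \sum_ia_i^p\mathbf 1\{|v|>a_i/2\}\le2(2|v|)^p.$$

Multiply (9) by $(2a_i)^p$ and sum over $i$. Here $\sum_ia_i^p\le8$, while $\sum_ia_i^p\,i4^{-i}$ is at most $I^2/n$ for $p=2$ and at most $2/\sqrt n$ for $p=1$. This gives (7) and (8). ∎

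The difference $f-f^{\setminus T}$ need not be small on the support vectors, because the support set changes. We therefore release the points of $T$ gradually and apply Lemma 3 to the velocity of the solution. Put $U=S^{\setminus T}$, and let $\Phi$ be its objective as above. For $\tau\ge0$, let $f_\tau$ be the unique function attaining

$$F_\tau=\min_{h\in\mathcal H,\ \|\xi\|\le\tau}\ \Phi(h)+\sum_{i\in T}\ell(u_i(h)+\xi_i).\tag{10}$$

Then $f_0=f$, and $f_\tau=f^{\setminus T}$ for $\tau\ge\|r_T\|$. A dot denotes differentiation in $\tau$.

**Lemma 4.** The path $f_\tau$ is absolutely continuous. There is a function $\omega\ge0$ on $(0,\infty)$ with

$$\int_0^\infty\omega^2\,d\tau\le2\|\alpha_T\|,\qquad\int_0^\infty\tau\,\omega^2\,d\tau\le2G,\tag{11}$$

such that for almost every $\tau$,

$$\|\dot f_\tau\|\le\omega(\tau),\qquad\sum_{z_j\in U\cap A(f_\tau)}\dot f_\tau(x_j)^2\le\frac{\omega(\tau)^2}{2C}.\tag{12}$$

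**Proof.** The value $F_\tau$ is convex and nonincreasing, and it is constant for $\tau\ge\|r_T\|$. By (5), $F_\tau\ge F_0-\tau\|\alpha_T\|$. Its second derivative is thus a nonnegative measure $\mu$ on $(0,\infty)$ with total mass at most $\|\alpha_T\|$ and with $\int\tau\,d\mu=G$.

Consider the vector

$$\Omega_\tau=\big(f_\tau,\ (\sqrt{2C}\,r(f_\tau,z_j))_{z_j\in U}\big),$$

whose second block is zero if $C=\infty$. It lies in a fixed finite-dimensional space. For $a<b$, the average of the solutions $(h,\xi)$ at $a$ and at $b$ is admissible at $(a+b)/2$. Since $r$ is convex and nonnegative, evaluating (10) at this average gives

$$\tfrac18\|\Omega_b-\Omega_a\|^2\le\tfrac12(F_a+F_b)-F_{(a+b)/2}\le\tfrac14(b-a)\,\mu((a,b)).$$

By Cauchy–Schwarz over disjoint intervals, $\Omega_\tau$ is absolutely continuous. Letting $b\to a$ shows that $\omega=\|\dot\Omega\|$ satisfies $\omega^2d\tau\le2\,d\mu$. This proves (11) and the first part of (12).

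If $u_j(f_\tau)<1$, which is possible only for $C<\infty$, then $|\dot f_\tau(x_j)|=|\frac d{d\tau}r(f_\tau,z_j)|$. On the level set $\{\tau:u_j(f_\tau)=1\}$, the derivative $\dot f_\tau(x_j)$ vanishes almost everywhere. This proves the second part of (12). ∎

**Theorem 1.** Let $m\ge4$, $t\le m/2$ and $0<\delta<1$, and put $L=\ln(m(1+W)/\delta)$. With probability at least $1-\delta$ over $S$, the change $\Delta(z)=r(f,z)-r(f^{\setminus T},z)$ satisfies

$$\mathbb E_z\Delta(z)^2\le\frac{cL^3}{m}\Big(\bar\kappa G+\frac1m\Big),\tag{13}$$

$$\big(\mathbb E_z|\Delta(z)|\big)^2\le\frac{c\,\bar\kappa\,\|\alpha_T\|\,(1+\|r_T\|)}{m}\Big(1+\frac{L^2}m\Big).\tag{14}$$

**Proof.** Condition on the points of $T$ and fix $\tau$. The map $U\mapsto A(f_\tau)$ is a support rule. Indeed, the loss of a point outside $A(f_\tau)$ is nonnegative and vanishes in a neighborhood of $f_\tau$. Adding or deleting such a term does not change the minimizer of the convex problem (10).

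Let $Y_\tau$ be the variable of Lemma 3 for this rule, with $n=m-t\ge m/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\int_0^\infty\frac{Y_\tau}{(1+\tau)^2}\,d\tau\le\frac{cm}\delta.\tag{15}$$

We work on this event. Put $\tau_1=1+\|r_T\|\le1+\sqrt{mW}$. The hinge loss of $z$ can change only while $z$ lies in the margin region, so

$$|\Delta(z)|\le\int_0^{\tau_1}\mathbf 1\{z\in A(f_\tau)\}\,|\dot f_\tau(x)|\,d\tau .$$

Lemma 3 holds for all $v$ simultaneously, so we may take $v=\dot f_\tau$. Minkowski's inequality, (7) and (12) give

$$(\mathbb E_z\Delta^2)^{1/2}\le c\sqrt{\bar\kappa/m}\int_0^{\tau_1}\omega(\tau)\,(\ln^2m+\ln Y_\tau)^{1/2}\,d\tau.\tag{16}$$

In the same way, (8), (12) and Cauchy–Schwarz on the sum over $U\cap A$ give

$$\mathbb E_z|\Delta|\le c\sqrt{\bar\kappa/m}\int_0^{\tau_1}\omega(\tau)\Big(1+\frac{\ln Y_\tau}{\sqrt m}\Big)d\tau.\tag{17}$$

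Put $\tau_0=1/(m(1+W))$. Apply Cauchy–Schwarz to (16) with the weight $\tau+\tau_0$, and use (11):

$$\mathbb E_z\Delta^2\le\frac{c\bar\kappa}m\,(G+\tau_0\|\alpha_T\|)\int_0^{\tau_1}\frac{\ln^2m+\ln Y_\tau}{\tau+\tau_0}\,d\tau.$$

The measure $d\tau/(\tau+\tau_0)$ on $[0,\tau_1]$ has mass between $1$ and $cL$. By Jensen's inequality and (15), the average of $\ln Y_\tau$ under this measure is at most

$$\ln\frac{cm(1+\tau_1)^2}{\delta\tau_0}\le cL.$$

The integral is therefore at most $cL^3$. Lemma 1 gives $\bar\kappa\tau_0\|\alpha_T\|\le1/m$, and (13) follows.

For (14), apply Cauchy–Schwarz to (17) without a weight, and use the first part of (11). The function $\ln^2$ is concave and increasing on $[e,\infty)$. By (15), the average of $\ln^2Y_\tau$ over $[0,\tau_1]$ is therefore at most $cL^2$. ∎

**Remark 1.** Apply (13) to each column and each set $T=\{i\}$, with $\delta/(ml)$ in place of $\delta$, and let $L$ be the largest of the resulting logarithms. By (3) and Lemma 1, with probability at least $1-\delta$,

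$$\frac1m\sum_{i=1}^m\mathbb E_z|g(z)-g^{\setminus i}(z)|\le\frac{cL^{3/2}}{\rho\sqrt m}\Big(\frac{\bar\kappa}m\sum_{i=1}^m\sum_{s=1}^l\alpha_i^s+\frac l{\sqrt m}\Big).$$

The double sum is the one that bounds pointwise stability in [4], and it is known after one training run. Ignored points enter with $\alpha_i^s=0$, which is the convention proposed there for ternary codes.

**Theorem 2.** Let $m\ge4$ and $W_0\ge1$. Suppose that $\max_sW_s(S_{2m})\le W_0$ with probability at least $1-\varepsilon$. Then

$$\frac1m\sum_{n=m}^{2m}\beta_n\le c\,\frac l\rho\,\frac{W_0\ln^3(mW_0)}{m^2}+c\varepsilon.\tag{18}$$

Each single $\beta_n$ with $m\le n\le2m$ obeys the same bound with $m^{3/2}$ in place of $m^2$.

**Proof.** Since $F(S_n)$ is nondecreasing in $n$, the events $\mathcal E_n=\{\max_sW_s(S_n)\le W_0\}$ are decreasing. Each has probability at least $1-\varepsilon$ for $n\le2m$. Let $G_n^s=F_s(S_n)-F_s(S_{n-1})$ and $\Lambda=\ln^3(mW_0)$. Inequality (3), together with (13) for $\delta=m^{-2}$, gives

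$$\beta_n\le4\varepsilon+\frac c\rho\sum_{s=1}^l\Big(\mathbb E\big[\mathbf 1_{\mathcal E_n}\min\{1,\Lambda\bar\kappa G^s_n/m\}\big]+\frac\Lambda{m^2}\Big).\tag{19}$$

The sum $\sum_n\mathbf 1_{\mathcal E_n}\bar\kappa G_n^s$ telescopes to at most $W_0/2$, which proves (18).

For a single $n$, use $\min\{1,a\}\le\sqrt a$. By Lemma 1, the values of $\sqrt{\bar\kappa G}$ for the $n$ possible deletions sum to at most $W(S_n)$. Exchangeability then gives $\mathbb E[\mathbf 1_{\mathcal E_n}\sqrt{\bar\kappa G_n^s}]\le W_0/n$. ∎

The same telescoping argument, with the classical inequality $\|f-f^{\setminus T}\|^2\le2G$ in place of Theorem 1, gives only $W_0/m$.

**Remark 2.** The assumption $C>0$ cannot be dropped. Take the constant kernel 1, fair random labels, $C_1=1$ and $C=0$. Then $f$ is the sign of the sum of the labels. With probability of order $m^{-1/2}$, one deletion changes $f$ by 1 everywhere, although $G\le2$. So (13) with $\kappa$ in place of $\bar\kappa$ is false for the plain hinge loss. A small quadratic term is enough, however. We always have $W\le2\bar\kappa(C_1+C)m$. For fixed $C_1$ and $\kappa$, the bound (18) therefore tends to zero even with $C=m^{-0.99}$.

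### 3.4 A Matching Lower Bound

We now make a maximum-margin machine compute a parity of its sample. The gates are the parity-check polytopes familiar from linear programming decoding [19].

**Theorem 3.** Let $m$ be sufficiently large and $2\le W_0\le m^2/\ln m$. There is a two-class distribution for which the maximum-margin machine with the linear kernel always has $W(S_{2m})\le W_0$, and

$$\beta_n\ge c\,W_0/m^2\qquad\text{for every }m\le n\le2m.$$

**Proof.** Draw the binary label $y$ uniformly and put $x=yZ$. The constraints become $\langle w,Z_i\rangle\ge1$, so it suffices to specify the law of $Z$.

Suppose first that $W_0<560m$, and let $N=\lceil W_0/2000\rceil$. Take $N+1$ orthonormal vectors. Give $N$ of them probability $1/m$ each, and give the last one the remaining probability. Then $W\le N+1\le W_0$. With probability at least $N/(8m)$, the $n$th point is one of the $N$ light vectors and has not occurred before. Its margin then changes from 0 to 1, so $\beta_n\ge N/(8m^2)$.

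Now let $W_0\ge560m$, and let $N\ge2$ be the largest power of two not exceeding $W_0/(280m)$. Take a complete binary tree with $N$ leaves. The coordinates of $w$ are a number $a$, a number $v_j$ for each leaf $j$, a number $b_\nu$ for each internal node $\nu$, and numbers $p_1,\dots,p_{4m}$. We use the Euclidean norm

$$\|w\|^2=20mNa^2+5m\sum_jv_j^2+\sum_\nu b_\nu^2+\sum_jp_j^2,$$

and identify vectors $Z$ with linear forms in $w$. At a leaf, write $b_j=v_j-2a$. There are three kinds of points:

1. *Structural points* are the forms $a$, $v_j$, and $2a+\sigma'b'+\sigma''b''+\sigma'\sigma''b_\nu$. Here $\sigma',\sigma''=\pm1$, and $b',b''$ belong to the two children of $\nu$. These at most $5N$ points share probability $1/2$ equally.
2. *Inputs* are the forms $v_j/3$, with probability $1/m$ each.
3. *Probes* are the forms $p_j+b_{\rm root}$. They share the remaining probability equally.

All these points have squared norm at most $\kappa=4$.

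Given a sample of at most $2m$ points, define $w^*$ as follows. Let $a^*=1$. Let $v_j^*=3$ if input $j$ occurs and $v_j^*=1$ otherwise, so that $b_j^*=\pm1$. Let $b_\nu^*$ be the product of the values at the two children. Let $p_j^*=1-b^*_{\rm root}$ if probe $j$ occurs and $p_j^*=0$ otherwise. This vector is feasible, since each gate form takes the value $1+(1+\sigma'b'^*)(1+\sigma''b''^*)\ge1$. Also $\|w^*\|^2\le70mN$, so $W\le W_0$.

We claim that $w^*$ is the solution whenever all structural points occur. Let $w$ be feasible. Then $d=a-1\ge0$ and $v_j\ge v_j^*$ for all $j$. Put

$$E=\sum_j(v_j-v_j^*)+4Nd.$$

The two gate constraints with $\sigma'=\pm b'^*$ and $\sigma''=-b''^*$ give

$$|b_\nu-b_\nu^*|\le|b'-b'^*|+|b''-b''^*|+2d.$$

Hence the deviations $|b-b^*|$ on any one level of the tree sum to at most $E$. Every probe that occurs then has $p_j\ge p_j^*-E$, with $p_j^*\in\{0,2\}$. It follows that

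$$\langle w^*,w-w^*\rangle\ge5mE-E\log_2N-4mE\ge0,$$

which proves the claim.

Each structural point has probability at least $10\ln m/m$. So all of them occur among the first $m-1$ points, except with probability at most $m^{-2}$. With probability at least $N/(8m)$, the $n$th point is an input that has not occurred before. Adding it reverses the sign of $b^*_{\rm root}$, and hence the predicted label of every unseen probe. The unseen probes have total probability at least $1/5$. Thus $\beta_n\ge cN/m\ge cW_0/m^2$. ∎

## 4 Application of Hypothesis Stability

### 4.1 Model Selection

The leave-one-out estimate is $R_{\rm loo}=\frac1m\sum_i\psi(g^{\setminus i}(z_i))$. The hold-out estimate is $R_T=\frac1t\sum_{i\in T}\psi(g^{\setminus T}(z_i))$. The $J$-fold estimate $R_{\rm cv}$ averages $R_T$ over a partition into $J\ge2$ equal folds. We compare them with the error $R(S)$ of the classifier actually trained on the whole sample.

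**Theorem 4.** (a) Under the assumptions of Theorem 2,

$$\frac1m\sum_{n=m+1}^{2m}\mathbb E\big(R_{\rm loo}(S_n)-R(S_n)\big)^2\le\frac1m+\frac c{\gamma^2}\Big(\frac l\rho\,\frac{W_0\ln^3(mW_0)}{m^2}+\varepsilon\Big).$$

(b) For squared-hinge machines with $\kappa C\le m$, every distribution and every $m\ge5$,

$$\mathbb E(R_{\rm loo}-R)^2\le c\,\frac l\rho\,\frac{(1+\kappa C)^2\ln^3m}{\gamma^2m},\qquad \mathbb E|R_{\rm cv}-R|\le\sqrt{\frac Jm}+c\,\frac l\rho\,\frac{1+\kappa C}{\gamma\sqrt J}.$$

**Proof.** We use the usual covariance argument [8, 9, 20]. For a sample of size $n$, put $X_i=\psi(g^{\setminus i}(z_i))-R(S^{\setminus i})$. For $j\ne i$, let $X_i^j$ be the same expression with $z_j$ deleted as well. Both have mean zero given $S^{\setminus i}$, and $X_i^j$ does not depend on $z_j$. Hence

$$\mathbb EX_iX_j=\mathbb E(X_i-X_i^j)(X_j-X_j^i)\le\beta_{n-1}/\gamma^2.$$

Also $\mathbb EX_i^2\le1/4$ and $\mathbb E(R(S^{\setminus i})-R(S))^2\le\beta_n/\gamma^2$. Therefore

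$$\mathbb E(R_{\rm loo}-R)^2\le\frac1{2n}+\frac{2(\beta_{n-1}+\beta_n)}{\gamma^2}.\tag{20}$$

Part (a) now follows from (18).

For (b), note that $\alpha_i=2C\,r(f,z_i)$ and $F(S_n)\le Cn$. At every sample size $n$ we therefore have $W\le2(1+\kappa C)n$ and, by exchangeability, $\mathbb E(\bar\kappa\alpha_i)^2\le4(1+\kappa C)^2$. For a single deletion, Lemma 1 gives $\mathbb E\,\bar\kappa G\le4(1+\kappa C)^2$. Inequalities (13) with $\delta=1/m$, (3) and (20) now give the first bound.

The last statement of Lemma 1, applied at sample size $m-t+1$, gives $\mathbb E\|r_T\|^2\le4t(1+\kappa C)^2$. By Cauchy–Schwarz,

$$\mathbb E\big[\bar\kappa\|\alpha_T\|(1+\|r_T\|)\big]\le6t(1+\kappa C)^2.$$

Take $t=m/J$ and $\delta=1/m$ in (14), so that $L^2/m\le c$. By (3), $\mathbb E|R(S^{\setminus T})-R(S)|$ is at most the second term of the claimed bound. Finally, $\mathbb E|R_T-R(S^{\setminus T})|\le t^{-1/2}$. ∎

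For a fixed cost, leave-one-out is thus as accurate, up to logarithms, as a fresh test set of size $m$. The number of folds needed for a given accuracy does not grow with $m$. Neither statement depends on the kernel width or on the dimension, and both allow every training point to be a support vector.

### 4.2 Coding Matrix Design

Fix a pool of $Q$ binary machines, each specified by a ternary column, a kernel and its costs. A candidate code is any set of at most $l$ of these machines with $\rho\ge1$. Train each machine of the pool on $S^{\setminus T}$ and on $S$, and record the difference $G_s$ of the two objective values.

**Theorem 5.** Let $m\ge4$, $t\le m/2$, and $L=\ln(2Qm(1+\max_sW_s)/\delta)$, with the maximum taken over the pool. With probability at least $1-\delta$, every candidate $M$ satisfies $|R(M)-R_T(M)|\le\epsilon(M)$, where

$$\epsilon(M)=\sqrt{\frac{l\ln Q+\ln(4/\delta)}{2t}}+\frac c\gamma\sqrt{\frac{L^3}{\rho(M)\,m}\sum_{s\in M}\Big(\bar\kappa_sG_s+\frac1m\Big)}.$$

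On this event, a minimizer $\hat M$ of $R_T+\epsilon$ satisfies $R(\hat M)\le\min_M\,[R(M)+2\epsilon(M)]$.

**Proof.** There are at most $Q^l$ candidates. By Hoeffding's inequality, with probability at least $1-\delta/2$ the first term bounds $|R_T-R(S^{\setminus T})|$ for all of them. Apply (13) to each machine of the pool with $\delta/(2Q)$ in place of $\delta$. By (3), the second term then bounds $|R(S^{\setminus T})-R(S)|$ for all candidates. The last claim follows by using the interval at $\hat M$ and at $M$. ∎

This is a design criterion of the kind sought in [4]. It combines an error term with a stability term, with the hold-out error in place of the training error. For finite costs, $G_s$ is at most the total loss of $f_s^{\setminus T}$ on $T$, which also gives a bound on $W_s$. One training run per machine then suffices to compute a valid interval.

## 5 Conclusion

We have shown that a large-margin ECOC kernel machine is more stable at a fresh point than strong convexity suggests, by a factor of nearly $m$ in mean square. For maximum-margin machines the resulting law $W/m^2$ is exact up to logarithms. Cross-validation therefore remains accurate far beyond the range in which margin bounds are informative.

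Three limits should be noted. The sharp law is an average over sample sizes, and at a prescribed size we prove only $W/m^{3/2}$. The estimates concern Lipschitz functions of the margin, so they locate the misclassification probability only up to the mass of points with margin near zero. Finally, Theorem 3 concerns stability, and we have not determined whether leave-one-out can remain accurate for $W\gg m^2$.
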